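\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{An elementary proof of unique continuation and approximate controllability for a weakly degenerate parabolic equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the unique continuation theorem of Cannarsa, Tort and Yamamoto: for $0\le\alpha<1$, a strong solution of $v_t+(x^\alpha v_x)_x=0$ in $(0,1)\times(0,T)$ is zero if $v$ and $x^\alpha v_x$ vanish at $x=0$. The proof consists of a bound for iterated integrals in space and one finite difference in time. It uses no Carleman estimate, spectral theory or analyticity, and it needs no boundary condition at $x=1$. Approximate controllability in $L^2(0,1)$ by a Dirichlet control at $x=0$ follows by duality.

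\medskip
\noindent\textbf{Keywords:} degenerate parabolic equations; unique continuation; approximate controllability; Volterra operator; finite differences

\smallskip
\noindent\textbf{AMS Subject Classifications:} 35K65; 35B60; 93B05
\end{abstract}

\section{Introduction}

Let $T>0$ and $Q=(0,1)\times(0,T)$. The equation $u_t-(x^\alpha u_x)_x=0$ in $Q$ is the basic model of a diffusion which degenerates at the boundary, a situation met, for instance, in boundary layer theory \cite{BR}. Its null controllability by interior controls was proved in \cite{CMV08} for $0\le\alpha<2$. Throughout this paper we stay in the weakly degenerate range $0\le\alpha<1$, where a Dirichlet control can act at $x=0$.

Cannarsa, Tort and Yamamoto \cite{CTY} proved approximate controllability by such controls. They deduced it from a unique continuation theorem \cite[Theorem 3.1]{CTY} for the adjoint operator
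\[
Lv:=v_t+(x^\alpha v_x)_x\quad\text{in } Q .
\]
The theorem says that a strong solution of $Lv=0$ with $v(1,t)=0$ and
\begin{equation}\label{bc}
v(0,t)=(x^\alpha v_x)(0,t)=0
\end{equation}
is identically zero. Their proof establishes a Carleman estimate with a singular weight, and applies it to a truncation of $v$ to show that $v$ vanishes in a rectangle adjacent to $x=0$. It concludes by invoking unique continuation for uniformly parabolic equations and the analyticity of the semigroup.

Null controllability from the degenerate endpoint was later obtained by Gueye \cite{Gu} by transmutation, by Martin, Rosier and Rouchon \cite{MRR} by flatness, and by Cannarsa, Martinez and Vancostenoble \cite{CMV17} by the moment method. The shortest earlier route to unique continuation that we know of combines the spectral analysis in \cite{CMV17} with a classical argument of Fattorini \cite{Fa}. One expands $v$ in a basis of eigenfunctions, so that the flux at $x=0$ becomes a Dirichlet series in time. By analytic continuation this series vanishes on a half-line, and so its coefficients vanish. One concludes because the eigenvalues are simple and no eigenfunction $\Phi$ has zero flux at $x=0$. This last fact is the special case $v=e^{\lambda t}\Phi(x)$ of the theorem. It is proved either with Bessel functions \cite[Lemma 4.1]{CMV17} or by Picard iteration for the ordinary differential equation.

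In this paper we observe that Picard iteration handles every solution directly, so that all the other steps can be dropped. Two integrations in $x$ turn $Lv=0$ and \eqref{bc} into
\[
v=-Kv_t ,
\]
where $K$ is a Volterra operator. Thus $(-K)^nv$ is an $n$-th primitive of $v$ in time, and its size is about $(n!)^{-2}$. But a real function whose $n$-th derivative is at least $c>0$ on an interval of length $h$ has modulus at least $c\,(h/(2n))^n$ somewhere in that interval. For large $n$, these two facts force $v=0$ (Theorem~\ref{th:uc}). The argument never differentiates $v$ more than once in time, and it does not use the condition $v(1,t)=0$. It does rely on the coefficient being independent of time, and it bypasses the Carleman estimate of \cite{CTY} rather than reproving it.

Both ingredients are classical. Bounds like our Lemma~\ref{le:K} underlie the flatness method, see \cite[Lemma 2.6]{MRR}. The lower bound just quoted is a standard consequence of the formula for an $n$-th difference, familiar from sublevel set estimates (see, e.g., \cite{CCW}). The closest argument we know is that of Chen, Liu and Liu \cite[Appendix B]{CLL}. They prove unique continuation for one-dimensional Schr\"odinger equations with a time-independent potential by iterating an integral equation on solutions regularized in time. We also mention that Philipp \cite{Ph} studies the abstract equation $\frac{d}{dt}Nv=v$ for quasi-nilpotent operators $N$. Our contribution is only to put the two ingredients together for the degenerate equation, in a way that requires no regularization.

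Section~\ref{se:K} contains the estimate for $K$, and section~\ref{se:uc} the proof of unique continuation. These two sections rely on no cited result. In section~\ref{se:ac} we recover approximate controllability by the duality argument of \cite{CTY}.

\section{An estimate for iterated integrals in space}\label{se:K}

All functions are real valued, and $(\cdot,\cdot)$ and $\|\cdot\|$ denote the scalar product and the norm of $L^2(0,1)$. Let $H^2_\alpha(0,1)$ be the space of absolutely continuous functions $w$ on $[0,1]$ such that
\[
x^{\alpha/2}w_x\in L^2(0,1)\qquad\text{and}\qquad x^\alpha w_x\in H^1(0,1).
\]
The operator $Aw=(x^\alpha w_x)_x$ is taken with the domain
\[
D(A)=\{w\in H^2_\alpha(0,1):\ w(0)=w(1)=0\}.
\]

For $f\in L^2(0,1)$, set
\[
Kf(x)=\int_0^x y^{-\alpha}\int_0^y f(z)\,dz\,dy .
\]
If $w\in H^2_\alpha(0,1)$, both $w$ and $x^\alpha w_x$ are absolutely continuous on $[0,1]$. Integrating twice from $0$, we therefore have
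\begin{equation}\label{inv}
w=K\big((x^\alpha w_x)_x\big)\qquad\text{whenever}\qquad w(0)=(x^\alpha w_x)(0)=0 .
\end{equation}

\begin{lemma}\label{le:K}
For all $f\in L^2(0,1)$ and $n\ge1$,
\[
\|K^nf\|\le\frac{2n^2}{(n!)^2}\,\|f\| .
\]
\end{lemma}

\begin{proof}
We only use that $y^{-\alpha}\le y^{-1}$ on $(0,1)$. By the Cauchy--Schwarz inequality,
\[
|Kf(x)|\le\|f\|\int_0^xy^{-1/2}\,dy\le2\|f\| .
\]
Moreover, if $|\varphi(x)|\le Cx^{k-1}$ on $(0,1)$ for some $k\ge1$, then
\[
|K\varphi(x)|\le\int_0^x\frac1y\,\frac{Cy^k}{k}\,dy=\frac{Cx^k}{k^2}.
\]
By induction, $|K^nf(x)|\le2\|f\|\,x^{n-1}/((n-1)!)^2$ on $(0,1)$, which gives the claim.
\end{proof}

\section{The unique continuation theorem}\label{se:uc}

\begin{theorem}\label{th:uc}
Let $0\le\alpha<1$ and $v\in H^1(0,T;L^2(0,1))$. Suppose that, for a.e.\ $t\in(0,T)$, the function $v(t)=v(\cdot,t)$ belongs to $H^2_\alpha(0,1)$ and
\[
Lv(\cdot,t)=0,\qquad v(0,t)=(x^\alpha v_x)(0,t)=0 .
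\]
Then $v\equiv0$ in $Q$.
\end{theorem}

\begin{proof}
Since $v\in H^1(0,T;L^2(0,1))$, it is absolutely continuous from $[0,T]$ to $L^2(0,1)$. Let $M=\max_{[0,T]}\|v(t)\|$. By \eqref{inv} and the equation,
\begin{equation}\label{volt}
v(t)=-Kv_t(t)\qquad\text{for a.e. } t\in(0,T).
\end{equation}

Suppose that $v(t_0)\ne0$ for some $t_0\in(0,T)$, and define
\[
F_n(t)=\big((-K)^nv(t),\,v(t_0)\big)\qquad(n\ge0,\ 0\le t\le T).
\]
As $K$ is bounded, each $F_n$ is absolutely continuous, and \eqref{volt} gives $F_{n+1}'=F_n$ almost everywhere. This equality then holds everywhere, because $F_n$ is continuous. Together with Lemma~\ref{le:K}, this shows that, for $n\ge1$,
\begin{equation}\label{Fn}
F_n^{(n)}=F_0\qquad\text{and}\qquad |F_n|\le\frac{2n^2M^2}{(n!)^2}\qquad\text{on }[0,T].
\end{equation}

Since $F_0(t_0)=\|v(t_0)\|^2>0$, there are $c,h>0$ such that $F_0\ge c$ on $[t_0,t_0+h]\subset[0,T]$. Let $\delta=h/n$. Applying $n$ times the identity $F(t+\delta)-F(t)=\int_0^\delta F'(t+s)\,ds$, we obtain
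\[
\sum_{k=0}^n(-1)^{n-k}\binom nk F_n(t_0+k\delta)
=\int_{[0,\delta]^n}F_0(t_0+s_1+\dots+s_n)\,ds_1\cdots ds_n .
\]
The right-hand side is at least $c\,(h/n)^n$, and the left-hand side is at most $2^n\max|F_n|$. By \eqref{Fn} and the inequality $n^n\le e^nn!$, it follows that
\[
c\le\Big(\frac{2n}{h}\Big)^n\,\frac{2n^2M^2}{(n!)^2}\le 2n^2M^2\,\frac{(2e/h)^n}{n!}.
\]
The last quantity tends to $0$ as $n\to\infty$, which contradicts $c>0$.
\end{proof}

\begin{remark}
Every $v\in L^2(0,T;D(A))\cap H^1(0,T;L^2(0,1))$ which solves $Lv=0$ in $Q$ and satisfies \eqref{bc} for a.e.\ $t$ meets the assumptions above. So Theorem~\ref{th:uc} contains \cite[Theorem 3.1]{CTY}.
\end{remark}

\section{Approximate controllability by duality}\label{se:ac}

We now turn to the control problem
\begin{equation}\label{P}
\left\{
\begin{array}{ll}
u_t-(x^\alpha u_x)_x=0 &\quad (x,t)\in Q\\
u(0,t)=g(t),\quad u(1,t)=0 &\quad t\in(0,T)\\
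u(x,0)=u_0(x) &\quad x\in(0,1),
\end{array}
\right.
\end{equation}
where $u_0\in L^2(0,1)$ and $g\in H^1_0(0,T)$.

\subsection{The solution of \eqref{P}}

We use one standard fact: $A$ is a densely defined, self-adjoint, nonpositive operator on $L^2(0,1)$ (see, e.g., \cite[Proposition 2.1]{CMV17}). Hence $A$ generates a strongly continuous semigroup $e^{tA}$ of self-adjoint contractions. Moreover, for every $z\in L^2(0,1)$, the map $t\mapsto e^{tA}z$ is of class $C^1$ from $(0,\infty)$ to $L^2(0,1)$, takes values in $D(A)$, and has derivative $Ae^{tA}z$.

Following \cite{CTY}, we lift the boundary datum with $\rho(x)=1-x^{1-\alpha}$, which satisfies
\[
\rho(0)=1,\qquad\rho(1)=0,\qquad x^\alpha\rho_x=\alpha-1 .
\]
The substitution $y=u-g\rho$ turns \eqref{P} into $y_t=Ay-g'\rho$, $y(0)=u_0$. The mild solution of \eqref{P} is therefore
\begin{equation}\label{sol}
u_g(t)=g(t)\rho+e^{tA}u_0-\int_0^tg'(s)\,e^{(t-s)A}\rho\,ds .
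\end{equation}
This is the solution considered in \cite[section 4.1]{CTY} and, for general $u_0\in L^2(0,1)$, in \cite[Definition 2.1]{CMV17}.

\subsection{Density of the reachable states}

\begin{theorem}\label{th:ac}
Let $0\le\alpha<1$ and $T>0$. Given $u_0,u_T\in L^2(0,1)$ and $\varepsilon>0$, there is a control $g\in C_c^\infty(0,T)$ such that $\|u_g(T)-u_T\|\le\varepsilon$.
\end{theorem}

\begin{proof}
By \eqref{sol}, $u_g(T)=e^{TA}u_0+Bg$, where
\[
Bg=-\int_0^Tg'(t)\,e^{(T-t)A}\rho\,dt .
\]
Since $B$ is linear, it suffices to show that any $z\in L^2(0,1)$ orthogonal to $B(C_c^\infty(0,T))$ is zero.

Note first that, for $w\in D(A)$, an integration by parts gives
\[
(\rho,Aw)=-(x^\alpha w_x)(0)+(1-\alpha)\int_0^1w_x\,dx=-(x^\alpha w_x)(0).
\]
Now let $v(t)=e^{(T-t)A}z$. For $t<T$ we have $v(t)\in D(A)$ and $v_t=-Av$. Hence $(x^\alpha v_x)(0,t)=(\rho,v_t(t))$, which is continuous on $[0,T)$. For every $g\in C_c^\infty(0,T)$,
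\[
0=(Bg,z)=-\int_0^Tg'(t)\,(\rho,v(t))\,dt=\int_0^Tg(t)\,(x^\alpha v_x)(0,t)\,dt .
\]
So $(x^\alpha v_x)(0,t)=0$ on $(0,T)$, and Theorem~\ref{th:uc} applies to $v$ on $(0,T')$ for every $T'\in(0,T)$. Thus $v(t)=0$ for $0<t<T$, and $z=\lim_{t\uparrow T}v(t)=0$.
\end{proof}

\end{document}
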